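# The Relative Error of Payoff Advice Is the Regret Exponent Against No-Regret Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimizer plays a repeated game against a no-regret learner and holds a prediction of the learner's payoff matrix. Existing guarantees charge it for the error of its advice in every round. We show that this loss can be removed, with no simulator and no assumption that the learner forgets the past. We measure advice by its *relative error* $\rho$, the largest ratio between the advice's uncertainty about a departure from the Stackelberg strategy and the true cost of that departure. Suppose the advice identifies the response to be induced and the learner has anytime regret $O(t^c)$. We give an efficient algorithm with Stackelberg regret $\tilde O(T^{\max\{\rho,(1+c)/2\}})$ and only logarithmic dependence on the size of the game. We then prove that no algorithm with polynomial dependence on the size of the game has a smaller exponent. Advice with $\rho<(1+c)/2$ therefore gives the same rate as the exact payoff matrix. Above that level the regret exponent equals the error, and at $\rho=1$ polynomial rates become impossible.

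## 1 INTRODUCTION

An optimizer who knows the payoffs of a no-regret learner can secure the Stackelberg value of a repeated game (Deng et al., 2019). It plays near its Stackelberg strategy and leaves a small margin, so that the desired response is strictly best. Without the payoffs the task is much harder. A no-regret learner may respond to its whole history, so each experiment can obscure the next, and exponentially many rounds may be needed (Brown et al., 2023).

Handina et al. (2026) proposed machine-learned advice as a remedy, in the form of a simulator of the learner or a predicted payoff matrix. They grade advice by a pseudo-metric $\Gamma$, the utility lost by following its recommendation. A simulator with $\Gamma\le\delta$ brings the optimizer within $\delta+\varepsilon$ of the Stackelberg value in polynomially many interactions. For a payoff estimate with error $\delta$, the guarantee of Y. Zhang et al. (2025) likewise loses $O(\delta)$ per round. In both results the error of the advice persists however long the game lasts.

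Yet a predicted matrix contains more than a recommendation. It also says roughly how the learner's incentives change when the optimizer moves, and this could be used to correct the recommendation during play. We therefore ask:

<p align="center"><i>How wrong can payoff advice be and still lead the optimizer, in polynomially many rounds, to the exact Stackelberg value?</i></p>

**Contributions:** We define the relative error $\rho$ of a payoff prediction with error bars (Definition 3.1) and show that it determines the worst-case regret exponent. Theorem 3.3 gives an algorithm with Stackelberg regret $\tilde O(T^{\max\{\rho,(1+c)/2\}})$ against every learner with anytime regret $O(t^c)$. The algorithm needs to know neither $\rho$ nor $T$. As a consequence, in any game with a unique and strictly inducible Stackelberg equilibrium, advice of a fixed positive accuracy gives the full-information rate (Corollary 3.4). Theorem 3.6 gives a matching lower bound, against randomized optimizers, in games with $O(\log^5T)$ actions.

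For learners with $\sqrt t$ regret, the best bounds with polynomial dependence on the size of the game are as follows.

| Relative error | Stackelberg regret |
|---|---|
| $\rho<3/4$ | $T^{3/4}$, as with exact payoffs |
| $3/4\le\rho<1$ | $T^{\rho\pm o(1)}$ |
| $\rho\ge1$ | $T^{1-o(1)}$ |

### 1.1 Related Work

**Steering No-regret Learners:** With known payoffs and learner regret $f(T)$, the optimal Stackelberg regret is of order $\sqrt{Tf(T)}$ (Lin and Chen, 2025; Y. Zhang et al., 2025). The closest result to ours is Theorem 4 of Y. Zhang et al. (2025), which gives $O(\delta T+\sqrt{Tf(T)})$ from an estimate with error $\delta$. Corollary 3.4 removes the linear term. Their paper also shows that steering is impossible when nothing is known about the learner's rate, which is why we take $c$ as given. Brown et al. (2023) simulate best-response queries against anytime learners, at a cost exponential in the number of queries.

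B. H. Zhang et al. (2025) learn utilities in polynomial time when the principal can pay the learner. We borrow their idea of running a no-regret algorithm against the learner's own utility. Their analysis uses the fact that the effect of a payment is known exactly. We study what happens when the effects of the optimizer's moves are known only approximately.

**Decision Making with Predictions:** Bounds that degrade with prediction error are central to advice-augmented algorithms (Lykouris and Vassilvitskii, 2018), and Sun et al. (2024) study predictions that come with uncertainty estimates. We work in the model of Handina et al. (2026), in the case where the advice carries a correctness guarantee.

**Optimization with Inexact Gradients:** Subgradient methods tolerate bounded gradient errors at a sharp minimum (Nedić and Bertsekas, 2010), and linear programs have sharp minima (Burke and Ferris, 1993). Our $\rho$ is a ratio of error to sharpness of this kind. That theory assumes an oracle that answers at the current point, whereas a no-regret learner is constrained only in aggregate. Our lower bound releases hidden information one block at a time, in the spirit of Nemirovski and Yudin (1983).

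## 2 PRELIMINARIES

The game is $G=(\mathbf A,\mathbf B)$ with $\mathbf A\in[0,1]^{N\times M}$, $\mathbf B\in[-1,1]^{N\times M}$ and $N,M\ge2$. The action sets are $\mathcal A$ and $\mathcal B$, and the bilinear utilities are $u_A$ and $u_B$. In each round $t\le T$ the players simultaneously choose mixed strategies $\alpha_t$ and $\beta_t$, which both then observe. We write $\bar\alpha_t=\frac1t\sum_{s\le t}\alpha_s$.

**Learner** (Player B): For $c\in[1/2,1)$, the learner is *$(C,c)$-no-anytime-regret* if, against every sequence and for all $t\le T$,
$$\max_{b\in\mathcal B}\sum_{s\le t}\big[u_B(\alpha_s,b)-u_B(\alpha_s,\beta_s)\big]\le Ct^c .$$
Its regret may be very negative, and nothing is assumed about windows that start after round 1.

**Optimizer** (Player A): The optimizer knows $\mathbf A$ and $c$, but not $\mathbf B$. The Stackelberg value $V$ is the maximum of $u_A(\alpha,b)$ over pairs in which $b$ is a best response to $\alpha$. A maximizing pair is a Stackelberg equilibrium. The *Stackelberg regret* is
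$$\mathrm{SReg}(T)=TV-\sum_{t\le T}u_A(\alpha_t,\beta_t).$$

We use one standard result (Cesa-Bianchi and Lugosi, 2006, Theorem 2.3). Anytime multiplicative weights (MW) over $n$ actions, with losses in a known interval of length $w$, chooses mixed strategies deterministically and has regret at most $2w\sqrt{t\ln n}$ at every time $t$.

### 2.1 Form of Advice

The advice consists of a prediction $\mathbf B_{pred}\in[-1,1]^{N\times M}$, error bars $\mathbf E\in[0,2]^{N\times M}$, a target response $b^\star$, and a strategy $\alpha^\circ$ with a margin $\gamma\in(0,1]$.

**Assumption 2.1.**

1. $|\mathbf B-\mathbf B_{pred}|\le\mathbf E$ entrywise.
2. $(\alpha^\star,b^\star)$ is a Stackelberg equilibrium for some $\alpha^\star$, which the optimizer does not know.
3. $u_B(\alpha^\circ,b^\star)\ge u_B(\alpha^\circ,b)+\gamma$ for every $b\ne b^\star$.

The third condition is the usual inducibility gap (Gan et al., 2023), and $\alpha^\circ$ may be arbitrarily bad for the optimizer. For accurate enough predictions, $b^\star$, $\alpha^\circ$ and $\gamma$ can all be computed from $\mathbf B_{pred}$ (Corollary 3.4). We impose no condition on the volumes of best-response regions.

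## 3 THEORETICAL RESULTS

We first define the quality of advice, then give the algorithm, and then show that its exponent is optimal. Proofs are in the appendix.

### 3.1 Quality of Advice

A strategy can fail by tempting the learner away from $b^\star$ or by paying the optimizer too little. We measure these failures by
$$g(\alpha)=\max_b u_B(\alpha,b)-u_B(\alpha,b^\star),\qquad \ell(\alpha)=V-u_A(\alpha,b^\star).$$
The *cost* of $\alpha$ is $F(\alpha)=g(\alpha)+\gamma\,\ell(\alpha)$.

Suppose the optimizer changes its strategy by a vector $z$. For each $b$, the advice confines the resulting change in $u_B(\cdot,b)-u_B(\cdot,b^\star)$ to an interval. The widest of these intervals has length
$$\|z\|_{\mathbf E}=2\max_{b\ne b^\star}\sum_{i\in\mathcal A}(\mathbf E_{i,b}+\mathbf E_{i,b^\star})\,|z_i| .$$
This is a seminorm, and the optimizer can evaluate it.

**Definition 3.1.** The *relative error* of the advice is the least $\rho\ge0$ such that
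$$\|\alpha-\alpha^\star\|_{\mathbf E}\le\rho\,F(\alpha)\qquad\text{for all }\alpha\in\Delta(\mathcal A).$$
It is infinite if there is no such number.

**Proposition 3.2.** *Under Assumption 2.1:*

1. *$F\ge0$ and $F(\alpha^\star)=0$. For every $\alpha$, some mixture $\alpha'$ of $\alpha$ and $\alpha^\circ$ has $b^\star$ as a best response and satisfies $u_A(\alpha',b^\star)\ge V-F(\alpha)/\gamma$.*
2. *If the Stackelberg equilibrium is unique and the true margin of $\alpha^\circ$ exceeds $\gamma$, then $F(\alpha)\ge\mu\|\alpha-\alpha^\star\|_1$ for some $\mu>0$. Error bars of size at most $\delta$ then give $\rho\le4\delta/\mu$.*

Like $\Gamma$, the relative error depends on the true game. Unlike $\Gamma$, it scales linearly with the error bars.

### 3.2 Exact Stackelberg Performance from Inexact Advice

#### 3.2.1 Motivating Example: A $2\times2$ Game

For $0<\tau<1/2$, consider
$$\mathbf A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}0&\tau\\1&\tau\end{bmatrix}.$$
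Let $p$ be the weight on the second row. The first column is $b^\star$, and it is a best response when $p\ge\tau$. Thus $V=1-\tau$.

Take $0<\delta<\tau$. Predicting $\tau+\delta$ in place of $\tau$ gives $\Gamma=\delta$. Predicting $\tau-\delta$ gives $\Gamma=1-\tau$, the worst possible value. Now put error bars $\delta$ on the second column, let $\alpha^\circ$ be the second row, and let $\gamma=1/2$. Then $F=|p-\tau|/2$ and $\|\alpha-\alpha^\star\|_{\mathbf E}=4\delta|p-\tau|$, so both predictions have $\rho=8\delta$. Both tell the optimizer what it needs, which is to raise $p$ when the learner refuses $b^\star$.

The obstacle to such feedback is that a learner with negative regret can afford misleading responses. Informally, credit $Z_t$ of this kind lets it hold the optimizer's average strategy at cost about $Z_t/t$. At that distance from $\alpha^\star$, errors in the advice let it gain a further $\rho Z_t/t$ per round. This suggests $Z_t\approx t^\rho$, which is the rate that the following theorems establish.

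#### 3.2.2 General Games

Write $\hat D(\alpha,\beta)=\alpha^\top\mathbf B_{pred}(\beta-\mathbf 1_{b^\star})$ for the predicted advantage of $\beta$ over $b^\star$, where $\mathbf 1_{b^\star}$ is the point mass on $b^\star$.

> **Algorithm 1 (Anchored multiplicative weights).** Set $\kappa=(1-c)/2$, $\omega_t=\frac12t^{-\kappa}$, $m_1=0$ and $\bar\alpha_0=\alpha^\circ$. Start MW over $\mathcal A$ with losses in $[-7,7]$. In round $t$:
>
> 1. Receive $x_t$ from MW. Set $\lambda_t=\gamma/(\gamma+m_t)$ and play $\alpha_t=\lambda_tx_t+(1-\lambda_t)\alpha^\circ$.
> 2. Observe $\beta_t$ and set $q_t=1-\beta_t(b^\star)$.
> 3. Give MW, as its loss vector, $\lambda_t$ times a subgradient at $x_t$ of
> $$L_t(x)=\hat D(x,\beta_t)+\tfrac{q_t}{2}\,\|x-\bar\alpha_{t-1}\|_{\mathbf E}-\gamma\omega_t\,u_A(x,b^\star).$$
> 4. Let $m_{t+1}$ be the projection of $m_t+\lambda_t(q_t-\omega_t)/\sqrt t$ onto $[0,4]$.

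Each round takes $O(NM)$ arithmetic operations. The first term of $L_t$ works against the learner's deviations. The second pulls the iterate toward the running average, which is the point that the learner's regret bound constrains. The third favors the optimizer's own payoff. The premium $m_t$ pushes the refusal rate $q_t$ toward $\omega_t$.

**Theorem 3.3.** *Let the advice satisfy Assumption 2.1 and have relative error at most $\rho\le1$. Put $\nu=\max\{\rho,(1+c)/2\}$. Against every $(C,c)$-no-anytime-regret learner and for every $T$, Algorithm 1 satisfies*
$$\mathrm{SReg}(T)=O\!\left(\frac{C+\sqrt{\ln N}}{\gamma}\;T^{\nu}\,(1+\ln T)\right)$$
*with an absolute implied constant. If $\rho\ne(1+c)/2$, the factor $1+\ln T$ can be replaced by a constant depending only on $\rho$ and $c$.*

For fixed $\rho<1$ and $c$, the average reward therefore exceeds $V-\varepsilon$ after $\mathrm{poly}(C,\log N,1/\gamma,1/\varepsilon)$ rounds, for every $\varepsilon>0$.

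**Corollary 3.4.** *Suppose $G$ has a unique Stackelberg equilibrium, and the largest margin $\gamma^\star$ with which its response can be induced is positive. Then there is $\delta_0(G)>0$ with the following property. Let $\delta\le\delta_0$, and let $\mathbf B_{pred}$ be within $\delta$ of $\mathbf B$ entrywise. An optimizer given only $\mathbf A$, $\mathbf B_{pred}$, $\delta$ and $c$ achieves*
$$\mathrm{SReg}(T)=O\big((C+\sqrt{\ln N})\,T^{(1+c)/2}/\gamma^\star\big)$$
*against every $(C,c)$-no-anytime-regret learner, with an absolute implied constant.*

### 3.3 Impossibility of a Better Exponent

The exponent $(1+c)/2$ is needed even with exact advice. This is the known $\sqrt{Tf(T)}$ barrier (Lin and Chen, 2025; Y. Zhang et al., 2025), which we record for anytime learners.

**Proposition 3.5.** *In the game of Section 3.2.1 with $\tau=0$, there is an $(11,c)$-no-anytime-regret learner against which every optimizer has $\mathrm{SReg}(T)\ge\frac12T^{(1+c)/2}$.*

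Our second main result is that the exponent $\rho$ is needed as well.

**Theorem 3.6.** *Fix $1/2<a<\rho\le1$. For all large $T$ there are $N,M=O(\log^5T)$, a matrix $\mathbf A$, one advice instance with $\gamma\ge1/2$, and a finite family of matrices $\mathbf B^\sigma$, each with a deterministic learner, such that:*

1. *For every $\sigma$, Assumption 2.1 holds, the Stackelberg equilibrium is unique, and the relative error is at most $\rho$.*
2. *Every learner is $(O(\sqrt{\ln M}),\frac12)$-no-anytime-regret.*
3. *Every optimizer, even a randomized one, has $\mathbb E[\mathrm{SReg}(T)]=\Omega(T^a/\log T)$ for some $\sigma$.*

*The implied constants depend only on $a$ and $\rho$.*

A $(C,\frac12)$ learner is also a $(C,c)$ learner. So any guarantee of the form $\mathrm{poly}(N,M,C,1/\gamma)\,T^{\nu'}$ that covers all advice of relative error at most $\rho\le1$ must have $\nu'\ge\max\{\rho,(1+c)/2\}$. This matches Theorem 3.3.

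In the construction, $\alpha^\star$ has hidden components of geometrically decreasing size. While concealing one component, the learner plays an action whose payoff the advice misjudges. The credit it earns pays for concealing the next component for longer.

**Remark 3.7.** The exponent $\rho$ comes from the learner's memory. Suppose instead that an oracle returns a best response $b_t$ to each $x_t$, and run MW on $L'_t(x)=\hat D(x,b_t)-\gamma u_A(x,b^\star)$. Inequality (1) in the appendix gives $F(x_t)\le L'_t(x_t)-L'_t(\alpha^\star)+\frac\rho2F(x_t)$. By convexity, the average iterate then has cost $O(\sqrt{\ln N/t})$ for every $\rho\le1$. This is the classical behavior of inexact subgradient methods at a sharp minimum.

## 4 CONCLUSION

An optimizer need not inherit the error of its advice. When a payoff prediction is used to interpret the learner's responses, its error moves from the coefficient of $T$ into the exponent. The optimal exponent is $\max\{\rho,(1+c)/2\}$ for $\rho\le1$. This gives a predictor two concrete targets. Relative error below $1$ makes the Stackelberg value reachable in polynomially many rounds, and relative error below $(1+c)/2$ gives the best possible rate.

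## References

- W. Brown, J. Schneider, and K. Vodrahalli. Is learning in games good for the learners? *NeurIPS*, 2023.
- J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 1993.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. *NeurIPS*, 2019.
- J. Gan, M. Han, J. Wu, and H. Xu. Robust Stackelberg equilibria. *EC*, 2023.
- T. Handina, T. Li, K. Panaganti, E. Mazumdar, and A. Wierman. Leveraging machine-learned advice in strategic interactions with no-regret learners. *AISTATS*, 2026. arXiv:2606.10261.
- T. Lin and Y. Chen. Generalized principal-agent problem with a learning agent. *ICLR*, 2025. arXiv:2402.09721.
- T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *ICML*, 2018.
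- A. Nedić and D. P. Bertsekas. The effect of deterministic noise in subgradient methods. *Mathematical Programming*, 2010.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- B. Sun, J. Huang, N. Christianson, M. Hajiesmaili, A. Wierman, and R. Boutaba. Online algorithms with uncertainty-quantified predictions. *ICML*, 2024.
- B. H. Zhang, T. Lin, Y. Chen, and T. Sandholm. Learning a game by paying the agents. arXiv:2503.01976, 2025.
- Y. Zhang, Y.-A. Ma, and E. Mazumdar. Learning to steer learners in games. arXiv:2502.20770, 2025.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix

**Limitations and Future Directions.** Our upper bound trusts the error bars and the target $b^\star$. The lower bound concerns guarantees with polynomial dependence on the size of the game, so it does not exclude a smaller exponent with much larger constants. Its error bars vary across entries, and we do not determine the optimal exponent when all error bars are equal.

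## A Proof details

Throughout, $D(\alpha,\beta)=u_B(\alpha,\beta)-u_B(\alpha,b^\star)$. If $q=1-\beta(b^\star)$, Assumption 2.1 gives
$$D(\alpha^\star,\beta)\le0,\qquad D(\alpha^\circ,\beta)\le-\gamma q,\qquad |D(z,\beta)-\hat D(z,\beta)|\le\tfrac q2\|z\|_{\mathbf E}\quad(z\in\mathbb R^N).\tag{1}$$

### A.1 Proof of Proposition 3.2

*Part 1.* Clearly $F(\alpha^\star)=0$. Let $g=g(\alpha)$ and $\alpha'=(\gamma\alpha+g\alpha^\circ)/(\gamma+g)$. Then $D(\alpha',b)\le0$ for every $b$, so $b^\star$ is a best response to $\alpha'$. Since $\mathbf A\ge0$ and $V\le1$,
$$V\ge u_A(\alpha',b^\star)\ge\frac{\gamma\,u_A(\alpha,b^\star)}{\gamma+g}=\frac{\gamma V+g-F(\alpha)}{\gamma+g}\ge V-\frac{F(\alpha)}{\gamma+g}.$$
This gives $F(\alpha)\ge0$ and the stated bound.

*Part 2.* Write $F_w=g+w\ell$, and let $\gamma'>\gamma$ be the true margin of $\alpha^\circ$. The argument above did not use $\gamma\le1$, so $F_{\gamma'}\ge0$. Now $F=(1-\gamma/\gamma')g+(\gamma/\gamma')F_{\gamma'}$. Hence $F(\alpha)=0$ forces $g(\alpha)=\ell(\alpha)=0$, that is, $\alpha=\alpha^\star$.

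The best-response regions are finitely many polytopes that cover the simplex. Let $\mu>0$ be the minimum of $F(v)/\|v-\alpha^\star\|_1$ over their vertices $v\ne\alpha^\star$. On each region $F$ is affine and $\|\cdot-\alpha^\star\|_1$ is convex, so the inequality extends from the vertices to the region. Finally, error bars of size at most $\delta$ give $\|z\|_{\mathbf E}\le4\delta\|z\|_1$. ∎

### A.2 Proof of Theorem 3.3

Put $h_t=\rho F(\bar\alpha_{t-1})$, $m_t^\star=h_t+\omega_t$ and $\xi_t=\lambda_t(\omega_t-q_t)$. Since $0\le F\le3$, we have $m_t^\star\in[0,4]$. Also $|\xi_t|\le1$ and $\gamma/5\le\lambda_t\le1$.

**Step 1: one round.** By (1), $\ell(\alpha^\circ)\le1$, and the identity $(1-\lambda_t)\gamma=\lambda_tm_t$,
$$D(\alpha_t,\beta_t)+\gamma\omega_t\ell(\alpha_t)\le\lambda_t\big[D(x_t,\beta_t)+\gamma\omega_t\ell(x_t)+m_t(\omega_t-q_t)\big].$$
By (1) and the triangle inequality,
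$$D(x_t,\beta_t)\le D(x_t-\alpha^\star,\beta_t)\le\hat D(x_t-\alpha^\star,\beta_t)+\tfrac{q_t}2\|x_t-\bar\alpha_{t-1}\|_{\mathbf E}+\tfrac{q_t}2\|\bar\alpha_{t-1}-\alpha^\star\|_{\mathbf E}.$$
Definition 3.1 gives $\|\bar\alpha_{t-1}-\alpha^\star\|_{\mathbf E}\le h_t$. Therefore
$$D(x_t,\beta_t)+\gamma\omega_t\ell(x_t)\le L_t(x_t)-L_t(\alpha^\star)+q_th_t .$$
We also have the identity
$$q_th_t+m_t(\omega_t-q_t)=(m_t-m_t^\star)(\omega_t-q_t)+\omega_th_t+\omega_t^2-\omega_tq_t .$$
Combining these and using $\lambda_t\le1$,
$$D(\alpha_t,\beta_t)+\gamma\omega_t\ell(\alpha_t)+\lambda_t\omega_tq_t\le\lambda_t\big[L_t(x_t)-L_t(\alpha^\star)\big]+\xi_t(m_t-m^\star_t)+\omega_th_t+\omega_t^2.\tag{2}$$

**Step 2: the optimizer's two regrets.** Each $L_t$ is convex, and the entries of its subgradients are at most $2+4+1=7$ in absolute value. The MW bound gives
$$\sum_{s\le t}\lambda_s\big[L_s(x_s)-L_s(\alpha^\star)\big]\le28\sqrt{t\ln N}.$$

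For the premium we use the tracking argument of Zinkevich (2003). Projection is nonexpansive, so
$$\xi_s(m_s-m_s^\star)\le\tfrac{\sqrt s}2\big[(m_s-m_s^\star)^2-(m_{s+1}-m_s^\star)^2\big]+\tfrac1{2\sqrt s}.$$
Moreover, $(m_{s+1}-m_s^\star)^2\ge(m_{s+1}-m_{s+1}^\star)^2-8|m^\star_{s+1}-m^\star_s|$.

The function $F$ is a maximum of affine functions, each of which varies by at most $5$ on the simplex. Since $\bar\alpha_s-\bar\alpha_{s-1}=(\alpha_s-\bar\alpha_{s-1})/s$, we get $|h_{s+1}-h_s|\le5/s$, and hence $|m_{s+1}^\star-m_s^\star|\le6/s$. All the squares above are at most $16$, so summing gives
$$\sum_{s\le t}\xi_s(m_s-m_s^\star)\le8\sqrt t+\sqrt t+4\sum_{s<t}\frac6{\sqrt s}\le57\sqrt t .$$

**Step 3: the learner's regret.** Define the nonnegative quantities
$$G_t=t\,g(\bar\alpha_t),\qquad\Phi_t=t\,F(\bar\alpha_t),\qquad Q_t=\sum_{s\le t}\lambda_s\omega_sq_s .$$
The learner's guarantee says that $\sum_{s\le t}D(\alpha_s,\beta_s)\ge G_t-Ct^c$. We also have $\sum_{s\le t}\omega_s^2\le t^c/2$ and $\omega_1h_1\le3/2$. Let $K=C+28\sqrt{\ln N}+59$. Summing (2) and using $c\ge1/2$ yields
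$$G_t+\gamma\sum_{s\le t}\omega_s\ell(\alpha_s)+Q_t\le Kt^c+\rho\sum_{s<t}\frac{\omega_{s+1}}s\,\Phi_s.\tag{3}$$

**Step 4: a recursion.** Since $\ell$ is affine, $\gamma\sum_{s\le t}\ell(\alpha_s)=\Phi_t-G_t$. Summation by parts gives
$$\gamma\sum_{s\le t}\omega_s\ell(\alpha_s)=\omega_t(\Phi_t-G_t)+\sum_{s<t}(\omega_s-\omega_{s+1})(\Phi_s-G_s).$$
Let $U_t=(1-\omega_t)G_t+\omega_t\Phi_t\ge0$. Then (3) becomes
$$U_t+Q_t\le Kt^c+\sum_{s<t}\Big[(\omega_s-\omega_{s+1})G_s+\Big(\frac{\rho\,\omega_{s+1}}s-(\omega_s-\omega_{s+1})\Big)\Phi_s\Big].$$

By the mean value theorem, $\kappa\omega_{s+1}/(s+1)\le\omega_s-\omega_{s+1}\le\kappa\omega_s/s$. Put $\theta=\max\{\rho-\kappa,\kappa\}\in(0,1]$. Because $\omega_s\le1/2$, the coefficient of $G_s$ is at most $(1-\omega_s)\theta/s$. The coefficient of $\Phi_s$ is at most
$$\omega_{s+1}\Big(\frac{\rho-\kappa}s+\frac\kappa{s(s+1)}\Big)\le\omega_s\Big(\frac\theta s+\frac1{s^2}\Big).$$
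Hence
$$U_t+Q_t\le Y_t:=Kt^c+\sum_{s<t}\Big(\frac\theta s+\frac1{s^2}\Big)U_s .$$
We have $Y_1=K$ and $Y_{t+1}\le(1+\theta/t+1/t^2)Y_t+K(t+1)^{c-1}$. Since $\prod_{j=s}^{T-1}(1+\theta/j+1/j^2)\le e^3(T/s)^\theta$,
$$Y_T\le e^3K\,T^\theta\sum_{s\le T}s^{c-\theta-1}\le e^3K\,T^{\max\{c,\theta\}}(1+\ln T).\tag{4}$$
If $\theta\ne c$, comparison with an integral replaces $1+\ln T$ by $1+1/|c-\theta|$. Since $\kappa<c$, we have $\theta=c$ only when $\rho=(1+c)/2$, and we have $\kappa+\max\{c,\theta\}=\nu$.

**Step 5: Stackelberg regret.** Payoffs in $[0,1]$ give $u_A(\alpha_t,\beta_t)\ge u_A(\alpha_t,b^\star)-q_t$. Therefore
$$\mathrm{SReg}(T)\le\sum_{t\le T}\ell(\alpha_t)+\sum_{t\le T}q_t\le\frac{\Phi_T}\gamma+\frac{5Q_T}{\gamma\omega_T}\le\frac{5(U_T+Q_T)}{\gamma\omega_T}\le\frac{10}\gamma\,T^\kappa\,Y_T .$$
Together with (4), this proves the theorem. ∎

### A.3 Proof of Corollary 3.4

The optimizer takes as its target a Stackelberg response of $(\mathbf A,\mathbf B_{pred})$. It lets $\alpha^\circ$ maximize the predicted margin of that response, calls this margin $\hat\gamma$, and sets $\gamma=\hat\gamma/2\le1$. It runs Algorithm 1 with all error bars equal to $\delta$. Note that predicted and true differences between the learner's payoffs agree to within $2\delta$. Assume $\delta\le\gamma^\star/8$.

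*The target is correct.* Mix $\alpha^\star$ with a strategy of margin $\gamma^\star$, giving the latter weight $2\delta/\gamma^\star$. The mixture has $b^\star$ as a predicted best response, and its value is at least $V-2\delta/\gamma^\star$.

For $b\ne b^\star$, the predicted best-response region lies in the compact set on which $b$ is within $2\delta$ of being a true best response. As $\delta\to0$, these sets decrease to the true region of $b$, on which $u_A(\cdot,b)<V$ by uniqueness. By compactness there is $\zeta>0$ such that $u_A(\cdot,b)\le V-\zeta$ on these sets for all small $\delta$. So the target is $b^\star$ once $\delta$ is small.

*The margin is valid.* We have $|\hat\gamma-\gamma^\star|\le\gamma^\star/4$. The true margin of $\alpha^\circ$ is therefore at least $\hat\gamma-\gamma^\star/4\ge\gamma$, and $\gamma/\gamma^\star\in[3/8,5/8]$.

*The relative error is small.* The function $F_w$ is affine in $w$ and nonnegative at $w=0$ and $w=\gamma^\star$. Hence
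$$F_\gamma\ge\tfrac38(F_0+F_{\gamma^\star})=\tfrac34F_{\gamma^\star/2}\ge\tfrac34\mu\|\cdot-\alpha^\star\|_1,$$
where $\mu>0$ comes from Proposition 3.2 and depends only on $G$. Thus the relative error is at most $16\delta/(3\mu)$, which is at most $1/2$ for $\delta\le3\mu/32$. Apply Theorem 3.3 with $\rho=1/2$. Then $c-\theta=c/2\ge1/4$, so the constant that replaces the logarithm in (4) is at most $5$. ∎

### A.4 Proof of Proposition 3.5

Let $p_t$ be the weight on the second row, and let $\kappa=(1-c)/2$. The learner puts weight $q_t=t^{-\kappa}$ on the second column if $\sum_{s<t}p_s\le t^{1-\kappa}$, and weight $0$ otherwise. Its regret at time $t$ is $\sum_{s\le t}q_sp_s$.

Among rounds $s\in[2^i,2^{i+1})$ with $q_s>0$, the $p_s$ sum to at most $3\cdot2^{i(1-\kappa)}$. These rounds contribute at most $3\cdot2^{ic}$ to the regret. Summing over $i$ with $2^i\le t$ gives at most $11t^c$.

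The optimizer loses $q_t+(1-q_t)p_t\ge\max\{p_t,q_t\}$ in round $t$. Either $\sum_{t\le T}p_t>(T/2)^{1-\kappa}$, or $q_t\ge T^{-\kappa}$ for all $t\ge T/2$. In both cases the total loss is at least $T^{1-\kappa}/2$. ∎

### A.5 Proof of Theorem 3.6

We begin with a counting fact.

**Lemma A.1.** *For $s\le T$ and $j\in[n]$, let $w_{s,j}\ge0$ and $\sum_jw_{s,j}\le w_s\le1$. Call $j$ heavy if $\sum_{s\le t}w_{s,j}>1+\varepsilon\sum_{s\le t}w_s$ for some $t$. At most $2\lceil\log_2T\rceil/\varepsilon$ indices are heavy.*

*Proof.* At a time $t$ that makes $j$ heavy, $\sum_{s\le t}w_s\in(2^i,2^{i+1}]$ for some $0\le i<\lceil\log_2T\rceil$. Let $t_i$ be the last time at which this sum is at most $2^{i+1}$. Then $\sum_{s\le t_i}w_{s,j}>\varepsilon2^i$. For each $i$, fewer than $2/\varepsilon$ indices have this property. ∎

**Step 1: the games.** Choose $\rho'\in(a,\rho)$, and then $\varepsilon\in(0,1/4)$ so small that
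$$\frac{\rho'+2\varepsilon}{1-\varepsilon}\le\rho,\qquad(1-2\varepsilon)(1-\varepsilon)\rho'\ge a(1+2\varepsilon)(1+\varepsilon)^2.\tag{5}$$
Let $J$ be the least integer with $(1+\varepsilon)^J>T$. Set
$$n=\Big\lceil\frac{8J\lceil\log_2T\rceil}\varepsilon\Big\rceil,\qquad r=\frac\varepsilon{32J},\qquad r_k=r(1+\varepsilon)^{-(1-a)(k-1)}\quad(k\in[J]).$$

The optimizer's actions are *idle*, *pay*, and the triples $(k,u,v)\in[J]\times[n]^2$. For a mixed strategy $\alpha$, let $p$ be its weight on *pay*. Let $\alpha(k,u)=\sum_v\alpha(k,u,v)$ be the weight of *group* $(k,u)$, and let $\alpha(k)=\sum_u\alpha(k,u)$ be the weight of *block* $k$.

The hidden parameter is $\sigma=(u_k,v_k)_{k\le J}\in[n]^{2J}$. We specify each column of $\mathbf B^\sigma$ and $\mathbf B_{pred}$ as an affine function of $\alpha$.

| Learner action | Payoff in $\mathbf B^\sigma$ | Payoff in $\mathbf B_{pred}$ |
|---|---|---|
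| $b^\star$ | $p$ | the same |
| wall $(k,\pm)$ | $\pm(\alpha(k)-r_k)$ | the same |
| claim $(k,u,v)$ | the predicted payoff, minus $2\varepsilon r_k$ if $(u,v)\ne(u_k,v_k)$ | $\varepsilon[\alpha(k)+\alpha(k,u)-2\alpha(k,u,v)]$ |
| decoy $(k,u)$, $u=u_k$ | $\varepsilon\rho'[\alpha(k)-\alpha(k,u_k,v_k)]$ | $\varepsilon\rho'[\alpha(k)-\frac12\alpha(k,u)]$ |
| decoy $(k,u)$, $u\ne u_k$ | $\varepsilon\rho'[\alpha(k)-r_k]$ | $\varepsilon\rho'[\alpha(k)-\frac12\alpha(k,u)]$ |

The optimizer receives $1-p$ against $b^\star$ and $0$ against every other action. All entries lie in the required ranges, and $N,M=O(Jn^2)=O(\log^5T)$.

The error bars are $0$ in the columns of $b^\star$ and the walls, and $2\varepsilon r$ in every other entry. In the column of decoy $(k,u)$, we add a further $\varepsilon\rho'/2$ on the rows of group $(k,u)$. The table shows that these error bars are valid. We take $\alpha^\circ=$ *pay* and $\gamma=1-r$. This margin is valid because, against *pay*, $b^\star$ earns $1$ and every other action earns at most $r$. The advice does not depend on $\sigma$.

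Call claim $(k,u_k,v_k)$ and decoy $(k,u_k)$ *true*, and the other claims and decoys *false*. A false claim pays at most $2\varepsilon(\alpha(k)-r_k)$. So each false claim and each false decoy is weakly dominated by a fixed mixture of the two walls of its block. The true decoy is weakly dominated by the true claim. It therefore suffices to measure the learner's regret against $b^\star$, the walls and the true claims.

**Step 2: the relative error.** Let $\alpha^\star$ put weight $r_k$ on each $(k,u_k,v_k)$ and the remaining weight on *idle*. Against $\alpha^\star$, the action $b^\star$ earns $0$ and no action earns more. Hence $(\alpha^\star,b^\star)$ is a Stackelberg equilibrium and $V=1$.

Fix $\alpha$, and put $z=\alpha-\alpha^\star$ and $H=\max_bu_B(\alpha,b)\ge p$. Then $F(\alpha)=H-p+\gamma p\ge\gamma H$.

In block $k$, let $y=\alpha(k,u_k)-\alpha(k,u_k,v_k)$ and $y'=\alpha(k)-\alpha(k,u_k)$. The true claim gives $2y+y'\le H/\varepsilon$. The walls give $|\alpha(k)-r_k|\le H$, so $|z(k,u_k,v_k)|\le H+y+y'$. It follows that $z$ has $\ell_1$ norm at most $H+2y+y'\le(1+\varepsilon)H/\varepsilon$ on group $(k,u_k)$, and norm $y'\le H/\varepsilon$ on the rest of the block.

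The coordinates of $z$ sum to zero, so $\|z\|_1\le2(p+3JH/\varepsilon)\le8JH/\varepsilon$. Therefore
$$\|z\|_{\mathbf E}\le4\varepsilon r\|z\|_1+\rho'(1+\varepsilon)H\le(\rho'+2\varepsilon)H\le\rho F(\alpha),$$
where the last step uses (5) and $\gamma\ge1-\varepsilon$.

Any Stackelberg equilibrium has response $b^\star$ and cost $F=0$. This forces $H=0$ and then $z=0$. Item 1 follows.

**Step 3: the learner.** *Stage* $k$ consists of the rounds $t\le T$ with $(1+\varepsilon)^{k-1}\le t<(1+\varepsilon)^k$. Some early stages may be empty. In stage $k$ the learner runs a fresh copy of MW over the following *active* actions:

- $b^\star$ and all the walls;
- the true claims of blocks $1,\dots,k-1$;
- the true decoy of block $k$.

MW scores each active action by its true payoff, with one exception. The decoy receives the score $(1-\varepsilon)\varepsilon\rho'\alpha_t(k)$, which does not depend on $v_k$.

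The learner also has a safeguard. Let $C_0=16\sqrt{\ln M}/\varepsilon$. If its true regret after some round $t$ exceeds $C_0\sqrt t$, it switches permanently to a fresh MW over all actions with their true payoffs. One round adds at most $2$ to the regret. So against every sequence, the regret at time $t$ is at most $(C_0+2+4\sqrt{\ln M})\sqrt t$. This proves item 2.

We now analyze play *without* the safeguard. We will show that, with probability at least $1/2$, the true regret never exceeds $C_0\sqrt t$. On that event the two versions of the learner produce the same play.

**Step 4: the hidden labels are not found early.** Draw $\sigma$ uniformly and fix the optimizer's random seed. Let $d_s$ be the learner's weight on the active decoy in round $s$. Let $\mathcal G$ be the event that both of the following hold for every $k$:
$$\sum_{s\le t}\alpha_s(k,u_k)\le1+\varepsilon\sum_{s\le t}\alpha_s(k)\quad\text{for every }t\text{ before stage }k,\tag{6}$$
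$$\sum_{s\in I}d_s\,\alpha_s(k,u_k,v_k)\le1+\varepsilon\sum_{s\in I}d_s\,\alpha_s(k)\quad\text{for every initial segment }I\text{ of stage }k.\tag{7}$$

Play before stage $k$ is determined by $(u_j,v_j)_{j<k}$, so it is independent of $u_k$. Play through stage $k$ is determined by these labels together with $u_k$, so it is independent of $v_k$. By Lemma A.1 and the choice of $n$, each of the $2J$ conditions fails with probability at most $1/(4J)$. Hence $\Pr[\mathcal G]\ge1/2$. From now on we assume that $\mathcal G$ holds.

**Step 5: the learner's earnings.** Split the rounds $1,\dots,t$ by stage into nonempty pieces $I$. Let $W_I$ be MW's total score on $I$ plus $4\sqrt{|I|\ln M}$, and let $W(t)=\sum_IW_I$. By the MW bound, $W_I$ is at least the total score on $I$ of every active action. The walls give
$$W_I\ge\Big|\sum_{s\in I}(\alpha_s(k)-r_k)\Big|\qquad\text{for every }k.\tag{8}$$

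If $I$ lies in stage $k$, the decoy and (8) give $W_I\ge(1-\varepsilon)\varepsilon\rho'(r_k|I|-W_I)$. Hence $W_I\ge\frac{1-\varepsilon}{1+\varepsilon}\,\varepsilon\rho'r_k|I|$. For $s$ in stage $k$ we have $r_k\ge rs^{a-1}$, and $\sum_{s\le t}s^{a-1}\ge(t^a-1)/a$. With (5) we obtain
$$(1-2\varepsilon)\,W(t)\ge(1+2\varepsilon)(1+\varepsilon)\,\varepsilon r\,(t^a-1).\tag{9}$$

The decoy's true payoff minus its score is $\varepsilon\rho'[\varepsilon\alpha_s(k)-\alpha_s(k,u_k,v_k)]$. By (7), the learner's true payoff on each piece is therefore at least its score minus $1$. A geometric sum gives $\sum_I\sqrt{|I|}\le3\sqrt t/\varepsilon$. Thus
$$\sum_{s\le t}u_B(\alpha_s,\beta_s)\ge W(t)-15\sqrt{t\ln M}/\varepsilon.\tag{10}$$

**Step 6: no fixed action earns much more.** The action $b^\star$ and the walls are always active, so each earns at most $W(t)$ by time $t$.

Consider the true claim of block $k$, and first suppose that $t<(1+\varepsilon)^k$. At most $\varepsilon t+1$ of the first $t$ rounds lie in stage $k$, and $r_k\le(1+\varepsilon)rt^{a-1}$. In round $s$ the claim pays at most $\varepsilon[\alpha_s(k)+\alpha_s(k,u_k)]$. We use (6) before stage $k$, and $\alpha_s(k,u_k)\le\alpha_s(k)$ within it. We then apply (8) on each piece. The claim's total payoff by time $t$ is at most
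$$\varepsilon\big[1+r_k\big((1+2\varepsilon)t+1\big)+2W(t)\big]\le2\varepsilon+(1+2\varepsilon)(1+\varepsilon)\varepsilon r\,t^a+2\varepsilon W(t)\le W(t)+1,$$
where the last step is (9). After stage $k$ the claim is active, so it earns at most $W_I$ on each later piece. The bound $W(t)+1$ therefore holds for all $t\le T$.

By (10) and the dominance relations of Step 1, the learner's true regret at time $t$ is at most $15\sqrt{t\ln M}/\varepsilon+1\le C_0\sqrt t$. So on $\mathcal G$ the safeguard is never triggered.

**Step 7: the optimizer's loss.** Let $q=1-\beta(b^\star)$. In any round,
$$V-u_A(\alpha,\beta)=q+(1-q)p\ge\max\{0,\,u_B(\alpha,\beta)\},$$
because $b^\star$ pays the learner $p$ and every other action pays it at most $1$. Hence $\mathrm{SReg}(T)\ge0$ always. On $\mathcal G$, inequalities (9) and (10) give
$$\mathrm{SReg}(T)\ge\varepsilon r(T^a-1)-15\sqrt{T\ln M}/\varepsilon=\Omega(T^a/\log T),$$
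since $r=\Theta(1/\log T)$ and $a>1/2$. For every seed, $\mathcal G$ has probability at least $1/2$. Averaging over the seed and $\sigma$ shows that some $\sigma$ satisfies item 3. ∎
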